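# The Cost of Estimating Active and Global Active Subspace Matrices from Noisy Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy function evaluations are needed to estimate, with spectral norm error $\varepsilon$, the matrices that define the active subspace (AS) and global active subspace (GAS) methods. The function is 1-Lipschitz and has $d$ independent standard Gaussian inputs. The noise is Gaussian with known standard deviation $\sigma\ge1$, and $\varepsilon$ is below an absolute constant. If the gradient is $\alpha$-Hölder with constant one and $0<\alpha<1$, the minimax cost of the AS matrix has exact order $\sigma^2d\,\varepsilon^{-1-1/\alpha}$. For $\alpha=1$ this holds up to a factor $\log^3(1/\varepsilon)$. Without the Hölder condition no finite number of evaluations suffices for the AS matrix, while the GAS matrix costs $\sigma^2d^2\varepsilon^{-2}$, up to a factor $\log^2(1/\varepsilon)$, provided $\varepsilon\ge2^{-\sqrt d/2}$. With the Hölder condition the ranking is reversed in high dimension. For fixed $\alpha,\sigma,\varepsilon$, the GAS matrix costs order $d^2$ with nonadaptive designs, and order $d^{3/2}$, up to logarithms, with adaptive designs.

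## 1. Introduction

The active subspace (AS) method of Russi [15] and Constantine et al. [5] reduces the dimension of a function $f$ by keeping the leading eigenvectors of $C_{\rm as}=\mathrm E[\nabla f\,\nabla f^T]$. Many simulators return only noisy values of $f$, and numerical differentiation amplifies the noise. Yue and Ökten [23, 24] therefore proposed the global active subspace (GAS) method. Its matrix $C_{\rm gas}$ is built from divided differences between independently drawn values of each input. Their experiments indicate that GAS tolerates noise and lack of smoothness better than AS. Experiments compare particular estimators, however, and leave open whether one matrix is inherently harder to learn than the other.

Several upper bounds are known for $C_{\rm as}$. The bound of Constantine and Gleich [6] is of first order in the error of the individual gradients. Eftekhari et al. [9] use randomly located function values. Trivedi et al. [18] use regression data, with a rate that deteriorates as $d$ grows. Yuan et al. [22] attain the parametric rate for a smoothed version of the matrix, which is enough when $f$ is exactly a ridge function. De et al. [7] and Diakonikolas et al. [8] obtain polynomial query bounds from gradients smoothed at a single scale. See also Wycoff et al. [21] for Gaussian process surrogates, and Liu and Owen [12] for applications with Gaussian inputs. We know of no earlier matching upper and lower bounds for either matrix under noise.

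In this paper we prove such bounds. The input is standard Gaussian in $\mathbb R^d$, $d\ge2$, the function is 1-Lipschitz, and each evaluation carries independent $N(0,\sigma^2)$ noise. The *cost* of a matrix is the least number of evaluations that gives expected spectral norm error at most $\varepsilon$ for every function in the class. For $\sigma\ge1$ and $\varepsilon$ below an absolute constant, the results are as follows.

1. **The AS matrix has cost linear in the dimension.** If $\nabla f$ is $\alpha$-Hölder with constant one and $0<\alpha<1$, the cost of $C_{\rm as}$ is
$$\sigma^2d\,\varepsilon^{-1-1/\alpha},$$
up to constants depending only on $\alpha$. For $\alpha=1$ the same holds up to a factor $\log^3(1/\varepsilon)$ (Theorems 3.2 and 5.2).

2. **For Lipschitz functions only the GAS matrix can be estimated uniformly.** Without the Hölder condition the cost of $C_{\rm as}$ is infinite. The cost of $C_{\rm gas}$ is $O(\sigma^2d^2\varepsilon^{-2}\log^2(1/\varepsilon))$, and it is $\Omega(\sigma^2d^2\varepsilon^{-2})$ when $\varepsilon\ge2^{-\sqrt d/2}$ (Theorems 4.2, 5.2 and 5.3).

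3. **For smoother functions in high dimension the GAS matrix is harder.** Assume the Hölder condition, fix $\alpha\in(0,1]$, $\sigma$ and $\varepsilon$, and let $d\to\infty$. The cost of $C_{\rm gas}$ is $d^{3/2}$ up to logarithmic factors. It has order $d^2$ if the evaluation points must be chosen in advance (Theorems 4.2, 4.4 and 5.4).

At fixed noise level and fixed small accuracy, the growth in $d$ is therefore:

| | Lipschitz | Hölder gradient |
|---|---|---|
| AS, adaptive or nonadaptive | $\infty$ | $d$ |
| GAS, nonadaptive | $d^2$ | $d^2$ |
| GAS, adaptive | $d^2$ | $d^{3/2}$, up to logarithms |

Our estimator of $C_{\rm as}$ combines three known ideas: differences in Gaussian directions (Nesterov and Spokoiny [13]), second-order bias in the estimation of quadratic functionals (Bickel and Ritov [3]), and multilevel Monte Carlo (Giles [10]). The exponent $3/2$ comes from a two-round design in which a very rough gradient estimate is used to amplify the signal. The lower bounds use an argument from distributed estimation (Braverman et al. [4], Barnes et al. [2]) and the information gain of a Gaussian process (Srinivas et al. [17]). A cost of order $d^2$ also occurs in noisy derivative-free optimization (Shamir [16]).

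Section 2 defines the problem and derives the estimator of $C_{\rm as}$, and Section 3 analyzes its error. Section 4 treats $C_{\rm gas}$. Section 5 proves the lower bounds through three examples, and Section 6 concludes.

## 2. A Multilevel Active Subspace Method

### 2.1. Noisy Evaluations

Throughout, $d\ge2$ and $0<\varepsilon\le1/2$. Let $z,v$ be independent $N(0,I_d)$ vectors, and let $\varphi,\Phi$ be the standard normal density and distribution function. Write $(x{:}z)_i$ for $z$ with its $i$th coordinate replaced by $x$. The two matrices are
$$
C_{\rm as}=\mathrm E[\nabla f(z)\nabla f(z)^T],\qquad C_{\rm gas}=\mathrm E[Df\,Df^T],\qquad D_if=\frac{f((v_i{:}z)_i)-f(z)}{v_i-z_i}.
$$

Let $\mathcal F_0$ be the class of 1-Lipschitz functions on $\mathbb R^d$. For $0<\alpha\le1$, let $\mathcal F_\alpha$ consist of the differentiable $f\in\mathcal F_0$ with
$$|\nabla f(x)-\nabla f(y)|\le|x-y|^\alpha .$$

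An evaluation at $x$ returns $Y(x)=f(x)+\sigma e$, where $e\sim N(0,1)$ is drawn afresh each time. Every occurrence of $Y$ below denotes a new evaluation. A method may use random numbers, and it knows $\sigma$ and $\alpha$. It may choose each point using the earlier values, and it is *nonadaptive* if it does not.

Let $n_{\rm as}(\varepsilon,\alpha)$ be the least $n$ for which some method with $n$ evaluations returns a matrix $\hat C$ satisfying
$$\sup_{f\in\mathcal F_\alpha}\mathrm E\|\hat C-C_{\rm as}\|\le\varepsilon .$$
Define $n_{\rm gas}(\varepsilon,\alpha)$ in the same way. The superscript "non" restricts the minimum to nonadaptive methods.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_p$ for the $L^p$ norm. For a random vector $X$, put $M(X)=\mathrm E[XX^T]$. The symbol $\lesssim$ hides an absolute constant, and $\lesssim_\alpha$ a constant depending only on $\alpha$.

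A random variable is sub-Gaussian with scale $b$ if $\|X\|_p\lesssim b\sqrt p$ for all $p\ge1$. It is subexponential with scale $b$ if $\|X\|_p\lesssim bp$. We use freely the Gaussian Poincaré inequality and the standard results in Vershynin [20], including Gaussian concentration and Bernstein's inequality.

### 2.2. Derivation of the Method

Let
$$T_\tau g(x)=\mathrm E\,g(e^{-\tau}x+\beta_\tau v),\qquad \beta_\tau=\sqrt{1-e^{-2\tau}},$$
be the Ornstein–Uhlenbeck semigroup. It is self-adjoint on Gaussian $L^2$ and contracts every $L^p$. It acts on vector fields coordinatewise. Put $t_j=2^{-j}$.

**Lemma 2.1.** *For $f\in\mathcal F_0$ and $J\ge1$,*
$$
\begin{aligned}
C_{\rm as}={}&2M(T_{1/2}\nabla f)-M(T_1\nabla f)\\
&+\sum_{j=1}^J\Big[2M\big((T_{t_j/2}-T_{3t_j/2})\nabla f\big)+M\big((T_{t_j}-T_{2t_j})\nabla f\big)\Big]\\
&+M\big((I-T_{t_J})\nabla f\big).
\end{aligned}\tag{2.1}
$$

*Proof.* We have $I-(I-T_1)^2=2T_{1/2}^2-T_1^2$. Moreover,
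$$
(I-T_{2t})^2-(I-T_t)^2=(I-T_t)^2(2T_t+T_t^2)=2(T_{t/2}-T_{3t/2})^2+(T_t-T_{2t})^2 .
$$
Sum over $t=t_1,\dots,t_J$, and evaluate the resulting quadratic forms at $u\cdot\nabla f$ for arbitrary $u\in\mathbb R^d$. ∎

We call the two vector fields in the first line of (2.1) the fields of level $0$, and the two in the $j$th summand the fields of level $j$. The next lemma shows that they are small in every direction, with no dependence on $d$.

**Lemma 2.2.** *If $|g(x)-g(y)|\le|x-y|^\alpha$ for all $x,y$, where $0<\alpha\le1$, then $\|g-T_tg\|_p\lesssim\sqrt p\,t^{\alpha/2}$ for $p\ge1$ and $0<t\le1$.*

*Proof.* Put $\ell=t^{(\alpha-1)/2}$ and $h(x)=\inf_y\{g(y)+\ell|x-y|\}$. Then $h$ is $\ell$-Lipschitz, and
$$0\le g-h\le\sup_{r\ge0}(r^\alpha-\ell r)\le t^{\alpha/2}.$$
We treat $h$ by the rotation argument of Maurey and Pisier [14]. The vector $z_\theta=z\cos\theta+v\sin\theta$ and its derivative in $\theta$ are independent standard Gaussian vectors. Hence $\|h(z_\theta)-h(z)\|_p\lesssim\theta\ell\sqrt p$. Choose $\cos\theta=e^{-t}$, so that $\theta\lesssim\sqrt t$, and apply Jensen's inequality. ∎

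For $f\in\mathcal F_\alpha$, a field $G$ of level $j\ge0$, and a unit vector $u$, it follows that
$$\|u\cdot G(z)\|_p\lesssim\sqrt p\,t_j^{\alpha/2}.\tag{2.2}$$
The last term of (2.1) has norm $\lesssim t_J^\alpha$, which is the square of the smoothing error.

### 2.3. Computational Issues

For a fresh vector $w\sim N(0,I_d)$, define
$$
\hat g_\tau(z)=\frac{Y(e^{-\tau}z+\beta_\tau w)-Y(e^{-\tau}z-\beta_\tau w)}{2\beta_\tau}\,w.\tag{2.3}
$$
Gaussian integration by parts gives $\mathrm E[\hat g_\tau(z)\mid z]=T_\tau\nabla f(z)$. Each field $G$ of level $j$ therefore has an unbiased estimate using at most four evaluations, namely (2.3) or a difference of two such vectors.

Given $z$, let $\bar g,\bar g'$ be two independent averages of $m_j$ such estimates, and put $X^\pm=(\bar g\pm\bar g')/2$. Conditional independence gives
$$M(G)=M(X^+)-M(X^-).\tag{2.4}$$
Thus the noise causes no bias, and the individual averages need not be accurate in Euclidean norm.

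For independent copies $X_1,\dots,X_N$ of a vector $X$, define the truncated sample matrix
$$
\hat M_{N,b}(X)=\frac1N\sum_{i=1}^NX_iX_i^T\,\mathbf 1\{|X_i|^2\le b^2\sqrt{Nd}\}.
$$

### 2.4. The Algorithm

**Algorithm 1 (Multilevel AS).** *Input:* $\alpha\in(0,1]$, $\sigma$, $\varepsilon$. *Output:* an estimate of $C_{\rm as}$.

1. Let $J$ be the least integer with $t_J^\alpha\le\varepsilon$. For $0\le j\le J$, set
$$
\omega_j=\begin{cases}t_j^{\alpha/3}+(t_J/t_j)^{(1-\alpha)/3},&\alpha<1,\\ t_j^{1/3}+1/J,&\alpha=1,\end{cases}
\qquad
m_j=\Big\lceil\frac{1+\sigma^2/t_j}{t_j^\alpha}\Big\rceil,\qquad
N_j=\Big\lceil\frac{16\,d\,t_j^{2\alpha}}{\varepsilon^2\omega_j^2}\Big\rceil .
$$
2. For each field $G$ of level $j$, generate $N_j$ independent copies of $(X^+,X^-)$, each from a new point $z$. Estimate $M(G)$ by $\hat M_{N_j,b}(X^+)-\hat M_{N_j,b}(X^-)$ with $b=t_j^{\alpha/2}$.
3. Insert these estimates in (2.1), omit its last term, and return the sum.

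## 3. Error Analysis

Algorithm 1 has three sources of error: the omitted term of (2.1), the truncation in $\hat M$, and sampling. Lemma 2.2 controls the first. For the other two we use Theorem 1 of Adamczak et al. [1], in the following form. Suppose $N\ge d$ and $X_1,\dots,X_N$ are independent vectors in $\mathbb R^d$ with $|X_i|\le(Nd)^{1/4}$. Suppose also that $u\cdot X_i$ is subexponential with scale one for every unit vector $u$. Then, with probability at least $1-2e^{-c\sqrt d}$, where $c>0$ is absolute,
$$
\Big\|\frac1N\sum_i\big(X_iX_i^T-M(X_i)\big)\Big\|\lesssim\sqrt{d/N}.\tag{3.1}
$$

**Lemma 3.1.** *If $N\ge d$ and $u\cdot X$ is subexponential with scale $b$ for every unit vector $u$, then*
$$\mathrm E\|\hat M_{N,b}(X)-M(X)\|\lesssim b^2\sqrt{d/N}.$$

*Proof.* Scale to $b=1$. Then $\mathrm E|X|^4\lesssim d^2$. By the Cauchy–Schwarz and Markov inequalities, the bias in a unit direction $u$ is
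$$\mathrm E\big[(u\cdot X)^2\mathbf 1\{|X|^4>Nd\}\big]\lesssim\sqrt{d/N}.$$
The truncated vectors satisfy (3.1). Also $\mathrm E\|\hat M-\mathrm E\hat M\|_F^2\lesssim d^2/N$. The event on which (3.1) fails therefore contributes $\lesssim de^{-c\sqrt d/2}/\sqrt N\lesssim\sqrt{d/N}$. ∎

**Theorem 3.2.** *For all $\sigma\ge0$,*
$$
n^{\rm non}_{\rm as}(\varepsilon,\alpha)\lesssim_\alpha
\begin{cases}
d\,\varepsilon^{-2}+\sigma^2d\,\varepsilon^{-1-1/\alpha},&0<\alpha<1,\\
d\,\varepsilon^{-2}+\sigma^2d\,\varepsilon^{-2}\log^3(1/\varepsilon),&\alpha=1.
\end{cases}
$$

*Proof.* Fix a field $G$ of level $j$ and condition on $z$. The scalar factor in (2.3) is an odd 1-Lipschitz function of $w$, plus Gaussian noise with standard deviation $\lesssim\sigma/\sqrt{t_j}$. It is therefore sub-Gaussian with scale $1+\sigma/\sqrt{t_j}$, and $u\cdot\hat g_\tau(z)$ is subexponential with the same scale for unit $u$.

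By Bernstein's inequality, $u\cdot(\bar g-G(z))$ is subexponential with scale
$$(1+\sigma/\sqrt{t_j})/\sqrt{m_j}\lesssim t_j^{\alpha/2}.$$
Together with (2.2), this shows that $u\cdot X^\pm$ is unconditionally subexponential with scale $t_j^{\alpha/2}$.

Since $t_j^\alpha\ge\varepsilon/2$ and $\omega_j\le2$, we have $N_j\ge d$. By Lemma 3.1 and (2.4), the expected error at level $j$ is $\lesssim t_j^\alpha\sqrt{d/N_j}\le\varepsilon\omega_j$. The total expected error is thus
$$\lesssim t_J^\alpha+\varepsilon\sum_j\omega_j\lesssim_\alpha\varepsilon.$$

The number of evaluations is at most
$$
16\sum_{j=0}^Jm_jN_j\lesssim\frac d{\varepsilon^2}\sum_{j=0}^J\frac{t_j^\alpha+\sigma^2t_j^{\alpha-1}}{\omega_j^2}.
$$
Here $\sum_jt_j^\alpha/\omega_j^2\le\sum_jt_j^{\alpha/3}\lesssim_\alpha1$. For $\alpha<1$,
$$
\sum_j\frac{t_j^{\alpha-1}}{\omega_j^2}\le t_J^{\alpha-1}\sum_j(t_J/t_j)^{(1-\alpha)/3}\lesssim_\alpha\varepsilon^{1-1/\alpha}.
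$$
For $\alpha=1$ the sum on the left is at most $(J+1)J^2$. Rescaling $\varepsilon$ by a constant completes the proof. ∎

**Corollary 3.3.** *Let $f\in\mathcal F_\alpha$ with $0<\alpha\le1$, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $C_{\rm as}$. Let $\hat P$ project onto the leading $d_1<d$ eigenvectors of the estimate from Theorem 3.2, and let $z$ be independent of $\hat P$. Then*
$$\mathrm E\big(f(z)-\mathrm E[f(z)\mid\hat P,\hat Pz]\big)^2\le\lambda_{d_1+1}+\dots+\lambda_d+2d_1\varepsilon .$$
*If $\lambda_{d_1}>\lambda_{d_1+1}$, the corresponding projection $P$ of $C_{\rm as}$ satisfies $\mathrm E\|\hat P-P\|\lesssim\varepsilon/(\lambda_{d_1}-\lambda_{d_1+1})$.*

*Proof.* Given $\hat P$, the Poincaré inequality bounds the mean squared error by $\operatorname{tr}((I-\hat P)C_{\rm as})$, as in [5]. Since $\hat P$ maximizes $\operatorname{tr}(\hat P\hat C)$ among projections of rank $d_1$,
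$$\operatorname{tr}(\hat PC_{\rm as})\ge\lambda_1+\dots+\lambda_{d_1}-2d_1\|\hat C-C_{\rm as}\|.$$
The second assertion follows from the Davis–Kahan theorem. ∎

**Remark 3.4.** The bound of [6] asks for each partial derivative to accuracy $\varepsilon/\sqrt d$. For $\alpha=1$, the usual worst-case analysis then prescribes the step $\varepsilon/\sqrt d$ and order $\sigma^2d^3\varepsilon^{-4}$ evaluations for a *single* gradient. For $\sigma\ge1$, Algorithm 1 obtains the whole matrix from $O(\sigma^2d\,\varepsilon^{-2}\log^3(1/\varepsilon))$ evaluations.

## 4. Estimation of the Global Active Subspace Matrix

A single noisy copy of $D_if$ has infinite variance, because $\mathrm E(v_i-z_i)^{-2}=\infty$. We first remove very short increments. In this section,
$$
\delta=\varepsilon^2,\qquad k(x,x')=\frac{\mathbf 1\{|x'-x|>\delta\}}{x'-x},\qquad
A_ig(z)=\mathrm E_v\big[k(z_i,v_i)\big(g((v_i{:}z)_i)-g(z)\big)\big],
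$$
and $Af=(A_1f,\dots,A_df)$. Let $\operatorname{off}(S)$ be the matrix $S$ with its diagonal set to zero. Note that $\|\operatorname{off}(S)\|\le2\|S\|$.

**Lemma 4.1.** *For $f\in\mathcal F_0$ we have $|A_if|\le1$,*
$$
\mathrm E|Af|^2\le\operatorname{tr}C_{\rm gas}\le\sqrt2,\qquad\text{and}\qquad\|\operatorname{off}(C_{\rm gas}-M(Af))\|\lesssim\varepsilon .
$$

*Proof.* The first two inequalities follow from $|D_if|\le1$ and Jensen's inequality. Next, $D_if$ is the average over $\theta\in[0,1]$ of $\partial_if$ at the point whose $i$th coordinate is $(1-\theta)z_i+\theta v_i$. This coordinate is centered Gaussian with variance in $[1/2,1]$, so its density is at most $\sqrt2\varphi$. Hence $\mathrm E(D_if)^2\le\sqrt2\,\mathrm E(\partial_if)^2$, which gives the trace bound.

Put $\bar D=\mathrm E[Df\mid z]$. Since the $v_i$ are independent, $\operatorname{off}(C_{\rm gas})=\operatorname{off}(M(\bar D))$. Also $\mathrm P(|v_i-z_i|\le\delta\mid z)\le\delta$, so the Cauchy–Schwarz inequality gives $\mathrm E|\bar D-Af|^2\le\delta\operatorname{tr}C_{\rm gas}$. The last assertion follows. ∎

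### 4.1. Lipschitz Functions

**Theorem 4.2.** *For all $\sigma\ge0$,*
$$n_{\rm gas}^{\rm non}(\varepsilon,0)\lesssim(1+\sigma^2)\,d^2\varepsilon^{-2}\log^2(1/\varepsilon).$$

*Proof.* We estimate the off-diagonal and diagonal parts separately, each with expected error $\lesssim\varepsilon$.

*Off-diagonal part.* Put $L=\log(1/\delta)$. Given $z$ and $i$, draw $h$ from the density
$$q(h)=\frac{\varphi(z_i+h)}2+\frac{\mathbf 1\{\delta<|h|\le1\}}{4L|h|},$$
and set $w=\mathbf 1\{|h|>\delta\}\varphi(z_i+h)/q(h)$. Then $w\le2$ and $w/|h|\lesssim L$. Hence
$$w\,\frac{Y(z+he_i)-Y(z)}h$$
has conditional mean $A_if(z)$ and is sub-Gaussian with scale $1+\sigma L$.

Average $\lceil(1+\sigma^2)L^2\rceil$ copies, independently for each $i$. The result is $Af(z)+\zeta$, where, given $z$, the coordinates of $\zeta$ are independent, centered and sub-Gaussian with scale one. Repeat at the same $z$ to obtain $Af(z)+\zeta'$. Finally, average
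$$(Af+\zeta)(Af+\zeta')^T$$
over $N=\lceil d/\varepsilon^2\rceil$ independent points $z$. This estimate is unbiased for $M(Af)$.

By Lemma 4.1, the terms $Af\,Af^T$, $Af\,\zeta'^T$ and $\zeta\,Af^T$ have mean squared Frobenius norm $\lesssim d$. Their sampling errors are therefore $\lesssim\sqrt{d/N}$ in expectation. For unit vectors $u,u'$, the product $(u\cdot\zeta)(u'\cdot\zeta')$ is centered and subexponential with scale one. Bernstein's inequality, applied on two $1/4$-nets of size at most $9^d$, gives the same bound for the term $\zeta\zeta'^T$. By Lemma 4.1, the off-diagonal error is $\lesssim\varepsilon$. The cost is $\lesssim Nd(1+\sigma^2)L^2$.

*Diagonal part.* Fix $i$ and let $J=\lceil\log_2(1/\varepsilon)\rceil$. Split $\mathrm E(D_if)^2$ according to the value of $h=v_i-z_i$, using
$$S_0=\{|h|>1\},\qquad S_l=\{2^{-l}<|h|\le2^{1-l}\}\quad(1\le l\le J).$$
The remaining increments contribute at most $\varepsilon$.

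For $h\in S_l$, let $\hat D,\hat D'$ be independent averages of $\lceil(1+\sigma^2)4^l\rceil$ copies of $(Y(z+he_i)-Y(z))/h$. Each has conditional second moment at most $3$. For $l\ge1$, draw $h$ uniformly from $S_l$ and use $2^{1-l}\varphi(z_i+h)\hat D\hat D'$. For $l=0$, draw $v_i$ and use $\mathbf 1\{h\in S_0\}\hat D\hat D'$. These variables are unbiased for the contribution of $S_l$ and have variance $\lesssim4^{-l}$.

Average $\lceil dJ4^{-l}\varepsilon^{-2}\rceil$ independent copies at level $l$, and add the levels. The total variance is $\lesssim\varepsilon^2/d$, so the expected maximum error over the $d$ diagonal entries is $\lesssim\varepsilon$. Since $4^J\le4\varepsilon^{-2}$, each pair $(i,l)$ costs $\lesssim(1+\sigma^2)dJ\varepsilon^{-2}$ evaluations. Summing over $i$ and $l$ proves the theorem. ∎

### 4.2. A Two-Round Design for Smoother Functions

A typical coordinate of $Df$ has size $d^{-1/2}$, so about $d$ repetitions are needed to see it through unit noise. The next method first spends only about $\sqrt d$ evaluations per coordinate. This produces a direction whose correlation with a gradient-like vector is about $d^{-1/4}$. A step in that direction gives a signal of size $d^{-1/4}$ rather than $d^{-1/2}$. The second round measures how this larger signal responds when inputs are resampled.

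We need one more sampling bound.

**Lemma 4.3.** *Let $W$ be a random scalar and $s$ a random vector in $\mathbb R^d$. Suppose that $W$ and $|s|$ are subexponential with scales $w$ and $b\sqrt d$, and that $\|M(s)\|\lesssim b^2$. Then the average of $N\ge d$ independent copies of $Wss^T$ differs from its mean, in expected spectral norm, by*
$$\lesssim wb^2\log^4(2N)\sqrt{d/N}.$$

*Proof.* Scale to $w=b=1$, and let $\Lambda$ be a large constant multiple of $\log(2N)$. Replace a copy by zero unless $|W|\le\Lambda$ and $|s|\le\Lambda\sqrt d$. This happens with probability at most $N^{-8}$, and it changes the average by $\lesssim dN^{-4}$ in expected norm.

The truncated matrices $Z$ satisfy $\|Z\|\le R=d\Lambda^3$ and $V=\|\mathrm EZ^2\|\lesssim d\Lambda^4$. The matrix Bernstein inequality (Tropp [19, Corollary 6.2.1]) bounds their expected sampling error by a constant times $\sqrt{V\log(2d)/N}+R\log(2d)/N$. ∎

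**Theorem 4.4.** *There is an absolute constant $\kappa$ such that, for $0<\alpha\le1$ and $\sigma\ge0$,*
$$n_{\rm gas}(\varepsilon,\alpha)\lesssim_\alpha(1+\sigma^2)\,d^{3/2}\Big(\frac{\log 2d}{\varepsilon}\Big)^{\kappa/\alpha}.$$
*Two rounds of evaluations suffice.*

*Proof.* By averaging repeated evaluations we may assume $\sigma\le1$. Put $L=\log2d$ and $t_*=\varepsilon^{10}$. Call a number *moderate* if it is $\lesssim_\alpha(L/\varepsilon)^{O(1/\alpha)}$.

Subtracting a constant from $f$ does not change $C_{\rm gas}$. We subtract one evaluation taken at a Gaussian point, and condition on it. The new function is sub-Gaussian with scale $1+|c|$, where $c$ is its mean, and $\mathrm Ec^2\le2$.

*Step 1: an identity.* Let $\bar k_i=\mathrm E_v\,k(z_i,v_i)$. Then $A_i=K_i-\bar k_i$, where $K_i$ is the integral operator with kernel $k$ in the $i$th variable. Since $k$ is antisymmetric, $K_i^*=-K_i$, and so $A_i^*=-A_i-2\bar k_i$. For $i\ne j$ the operator $\bar k_iK_j$ is also antisymmetric. With $\langle\cdot,\cdot\rangle$ the Gaussian inner product, we get
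$$
\langle A_if,A_jf\rangle=2\,\mathrm E[f^2\bar k_i\bar k_j]-\langle f,A_iA_jf\rangle\qquad(i\ne j).\tag{4.1}
$$

Let $\mathrm E_l$ integrate out $z_l$, and put $Q_l=I-\mathrm E_l$. Define a matrix $H(t)$ with zero diagonal by
$$H_{ij}(t)=\Big\langle f,\;A_iA_j\prod_{l\ne i,j}(I-tQ_l)f\Big\rangle .$$
The last inner product in (4.1) is $H_{ij}(0)$.

For $0<t\le t_*$, let $B_1,\dots,B_d$ be independent Bernoulli variables with mean $t$, independent of $z,v$. Set
$$
y_l=B_lv_l+(1-B_l)z_l,\qquad s_l=k(z_l,v_l)\,\frac{B_l-t}{\sqrt t\,(1-t)} .
$$
Given $z$, the $s_l$ are independent and centered, with variances at most $2\delta^{-2}$. Averaging a function of $y_l$ applies the operator $I-tQ_l$. Averaging it against $s_l$ applies $\sqrt tA_l$. Therefore
$$H(t)=t^{-1}\operatorname{off}\mathrm E[f(z)f(y)ss^T].\tag{4.2}$$

We have $|s|^2\le\delta^{-2}(\sum_lB_l/t+2d)$ and $\|\sum_lB_l\|_p\lesssim dt+p$. For $t\ge t_*/d$, the vector $s$ thus satisfies the hypotheses of Lemma 4.3 with the moderate constant $b=\delta^{-1}t_*^{-1/2}$. This holds both unconditionally and given $z$.

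*Step 2: the terms of nearly linear cost.* The $\bar k_i$ are independent, centered and bounded by $1/\delta$. Apply Lemma 4.3 to the pair $Y(z)Y(z)$, $\bar k$, using two separate evaluations, and to the pair $Y(z)Y(y)$, $s$. In both cases $w=1+c^2$. This estimates $\mathrm E[f^2\bar k\bar k^T]$ and, by (4.2), $H(t_*)$, with expected error $\lesssim\varepsilon$. The cost is $d$ times a moderate number.

The diagonal of $C_{\rm gas}$ has a cost of the same form. Average $k(z_i,v_i)^2$ times the product of two independent noisy values of $f((v_i{:}z)_i)-f(z)$. The bias is at most $\delta$, and the summands are subexponential with scale $\delta^{-2}$. Bernstein's inequality and a union bound over $i$ give the claim.

By Lemma 4.1 and (4.1), it remains to estimate $H(0)-H(t_*)$.

*Step 3: a directional derivative.* Differentiation gives
$$
-H_{ij}'(t)=\sum_{l\ne i,j}\Big\langle Q_lf,\;A_iA_j\prod_{r\ne i,j,l}(I-tQ_r)f\Big\rangle.\tag{4.3}
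$$
The orthogonal projection $Q_l$ commutes with the other operators in the $l$th summand. Each $A_i$ has norm at most $2/\delta$, and $\sum_l\|Q_lf\|_2^2\le1$ by the Poincaré inequality. Hence $|H'_{ij}|\le4\delta^{-2}$, and
$$\|H(0)-H(t_*/d)\|\le4\delta^{-2}t_*\lesssim\varepsilon.$$

Given $z$ and $l$, let $x^+$ and $x^-$ be standard normal variables conditioned to lie above and below $z_l$, respectively. Define
$$
G_l(z)=\phi(z_l)\,\mathrm E\big[f((x^+{:}z)_l)-f((x^-{:}z)_l)\,\big|\,z\big],\qquad \phi=\frac{\Phi(1-\Phi)}{\varphi}\le2 .
$$
Hoeffding's identity $\operatorname{Cov}(g,h)=\int h'(x)\operatorname{Cov}(g,\mathbf 1_{(x,\infty)})\,dx$, applied in the $l$th variable, says that
$$\langle Q_lf,F\rangle=\langle G_l,\partial_lF\rangle.$$
By duality and the Poincaré inequality, $\|G_l\|_2\le\|\partial_lf\|_2$. Thus $\mathrm E|G|^2\le1$.

For a vector $x$, write $x_B$ for the vector with coordinates $(1-B_l)x_l$. Put $\Psi_0=G(z)_B\cdot\nabla f(y)$. The $l$th summand of (4.3) equals
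$$\frac{\mathrm E[G_l(z)(1-B_l)\partial_lf(y)\,s_is_j]}{t(1-t)}.$$
Consequently,
$$
-H'(t)=\frac{\operatorname{off}\big(\mathrm E[\Psi_0ss^T]-R-R^T\big)}{t(1-t)},\qquad R_{ij}=\mathrm E[G_i(z)(1-B_i)\partial_if(y)\,s_is_j].
$$
Now $|(1-B_i)s_i|\le2\sqrt t/\delta$. Bessel's inequality for the orthogonal variables $s_j$ therefore gives $\|R\|_F\lesssim\delta^{-2}\sqrt t$. Since $\delta^{-2}\sqrt{t_*}=\varepsilon$, we obtain, in spectral norm,
$$
H(0)-H(t_*)=\int_{t_*/d}^{t_*}\frac{\operatorname{off}\mathrm E[\Psi_0ss^T]}{1-t}\,\frac{dt}t+O(\varepsilon).\tag{4.4}
$$

*Step 4: the two rounds.* Set
$$\rho=(\varepsilon\delta^2/L)^{1/\alpha},\qquad m=\lceil\sqrt d/\rho^2\rceil,\qquad\lambda=\rho\,d^{-1/4}.$$

In the first round, draw $z$ and estimate each $G_l(z)$ by averaging $m$ copies of $\phi(z_l)[Y((x^+{:}z)_l)-Y((x^-{:}z)_l)]$. Write the result as $\hat G=\tilde G+\zeta$, where $\tilde G$ is the same average without noise. Given $z$ and $\tilde G$, the vector $\zeta$ is centered Gaussian, with independent coordinates of variance $\lesssim1/m$.

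To bound the second moment of a noiseless copy, use $\phi^2\le2\phi$ and integrate over $z_l\in(x^-,x^+)$ first. This gives the bound
$$\mathrm E\big[|v_l-z_l|^3(D_lf)^2\big]\lesssim\|D_lf\|_2.$$
By Lemma 4.1,
$$\mathrm E|\tilde G-G|^2\lesssim\sqrt d/m\le\rho^2,\qquad\mathrm E|\tilde G|^2\lesssim1.\tag{4.5}$$

In the second round, draw $t$ from the density $1/(t\log d)$ on $[t_*/d,t_*]$. Keeping $t$, $z$ and $\hat G$ fixed, draw $N_2$ independent copies of $(B,v)$ and average
$$
\frac{\log d}{1-t}\,W\operatorname{off}(ss^T),\qquad W=\frac{Y(y+\lambda\hat G_B)-Y(y-\lambda\hat G_B)}{2\lambda}.
$$
Run $N_1$ independent copies of this procedure in parallel and average the results. This is our estimate of the integral in (4.4).

*Step 5: the error.* Let $\Psi$ be $W$ with $Y$ replaced by $f$, and put
$$\Theta=\frac{f(y+\lambda\zeta_B)-f(y-\lambda\zeta_B)}{2\lambda}.$$
This is an odd 1-Lipschitz function of $\zeta$. The Poincaré inequality gives $\mathrm E\Theta^2\lesssim1/m\le\rho^2$. Integrating $\nabla f$ along the segments from $y\pm\lambda\zeta_B$ to $y\pm\lambda\hat G_B$ gives
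$$
|\Psi|\le|\tilde G|+|\Theta|,\qquad
|\Psi-\Psi_0|\le|\tilde G-G|+|\tilde G|\big(\lambda|\tilde G|+\lambda|\zeta|\big)^\alpha+|\Theta|.\tag{4.6}
$$
This is the only place where the Hölder condition is used.

Let $\mathcal G$ be the $\sigma$-field generated by $t,z,\tilde G,\zeta$. Given $\mathcal G$, the products $s_is_j$ with $i<j$ are orthogonal. Bessel's inequality gives, for any square-integrable $X$,
$$\|\operatorname{off}\mathrm E[Xss^T\mid\mathcal G]\|_F\lesssim\delta^{-2}\,\mathrm E[X^2\mid\mathcal G]^{1/2}.\tag{4.7}$$

We can now bound the three errors.

- *Bias.* We have $\lambda\le\rho$ and $\lambda^2\mathrm E|\zeta|^2\lesssim\rho^2$. By the Cauchy–Schwarz and Jensen inequalities, the middle term of the second bound in (4.6) has mean $\lesssim\rho^\alpha$. By (4.5)–(4.7), the bias is $\lesssim L\delta^{-2}\rho^\alpha=\varepsilon$.
- *Outer sampling.* By (4.5)–(4.7), the conditional mean of one run given $\mathcal G$ has mean squared Frobenius norm $\lesssim L^2\delta^{-4}$. A moderate $N_1$ makes the sampling error of these means $\lesssim\varepsilon$.
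- *Inner sampling.* Given $\mathcal G$, the variable $W$ is subexponential with scale $|\hat G|+1/\lambda$, and this scale has mean $\lesssim1/\lambda$. By Lemma 4.3, the expected error is $\lesssim Lb^2\lambda^{-1}\log^4(2N_2)\sqrt{d/N_2}$. This is $\lesssim\varepsilon$ when $N_2$ is $d^{3/2}$ times a suitable moderate number.

The two rounds use $2N_1(dm+N_2)$ evaluations, which is $d^{3/2}$ times a moderate number. ∎

## 5. Lower Bounds

In this section $\sigma>0$, and $\varepsilon_0>0$ is a sufficiently small absolute constant. Each example hides random signs in $f$ in such a way that the matrix reveals them. Let $\Pi$ denote the record of a method, consisting of its random numbers, points and observed values. Let $\mathcal I$ denote mutual information.

**Lemma 5.1.** *Let $\eta^1,\dots,\eta^m$ be independent and uniform on $\{-1,1\}^r$, with average $\bar\eta$, and write $\eta=(\eta^1,\dots,\eta^m)$.*

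*(a) Suppose the $\eta^c$ are conditionally independent given $\Pi$, and $\mathcal I(\eta;\Pi)\le mr/4$. Then every estimate $\hat\eta$ based on $\Pi$ satisfies*
$$\mathrm E|\hat\eta-\bar\eta|\ge\tfrac1{40}\sqrt{r/m}.$$

*(b) Suppose $f=f_0+g_\eta$, where $f_0$ is fixed, $|g_\eta|\le a$, and for each $x$ the value $g_\eta(x)$ depends on only one of the $\eta^c$. Then the hypotheses of (a) hold for every method with $n\le\sigma^2mr/(2a^2)$ evaluations.*

*Proof.* (a) Put $\mu^c=\mathrm E[\eta^c\mid\Pi]$. Superadditivity of relative entropy with respect to a product measure, together with Pinsker's inequality, gives
$$\sum_c\mathrm E|\mu^c|^2\le2\,\mathcal I(\eta;\Pi)\le mr/2.$$
For $c\ne c'$, conditional independence gives $\mathrm E[\mu^c\cdot\mu^{c'}]=\mathrm E[\eta^c\cdot\eta^{c'}]=0$. The average $\bar\mu$ therefore satisfies $\mathrm E|\bar\mu|^2\le r/(2m)$.

Let $X=|\bar\eta-\bar\mu|$. Then $\mathrm EX^2\ge r/(2m)$ and $\mathrm EX^4\le16\,\mathrm E|\bar\eta|^4\le48r^2/m^2$. By Hölder's inequality,
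$$\mathrm EX\ge(\mathrm EX^2)^{3/2}(\mathrm EX^4)^{-1/2}\ge\tfrac1{20}\sqrt{r/m}.$$
Finally, $\mathrm EX\le2\,\mathrm E|\hat\eta-\bar\eta|$ by the triangle and Jensen inequalities.

(b) The likelihood of $\eta$ is proportional to a product of factors $\exp(-(Y_t-f(x_t))^2/2\sigma^2)$. Each factor involves only one $\eta^c$, so the posterior is a product measure. By the chain rule, the law of $\Pi$ under $f$ has relative entropy at most $na^2/(2\sigma^2)$ with respect to its law under $f_0$. This bounds $\mathcal I(\eta;\Pi)$. ∎

### 5.1. Example 1: A Small Ripple

**Theorem 5.2.** *Let $\varepsilon\le\varepsilon_0$. Then $n_{\rm as}(\varepsilon,0)=\infty$, and*
$$n_{\rm as}(\varepsilon,\alpha)\gtrsim_\alpha\sigma^2d\,\varepsilon^{-1-1/\alpha}\qquad(0<\alpha\le1).$$
*The same bounds hold for estimating the projection onto the first eigenvector of $C_{\rm as}$, even among functions with $\lambda_1-\lambda_2\ge1/4$.*

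*Proof.* Take $m=1$ and $r=d-1$. For $\omega\ge1$, set
$$
a=\frac{\omega^{-1-\alpha}}4,\qquad u=\frac{(0,\eta)}{\sqrt r},\qquad\theta=\frac{e_1+u}{\sqrt2},\qquad f(x)=\frac{x_1}2+a\cos(\omega\,\theta\cdot x).
$$
Then $|\nabla f|\le3/4$ and $|\nabla f(x)-\nabla f(y)|\le a\omega\min(2,\omega|x-y|)$, so $f\in\mathcal F_\alpha$. Direct calculation gives
$$
C_{\rm as}=\tfrac14e_1e_1^T+b\,\theta\theta^T,\qquad b=\tfrac12a^2\omega^2(1-e^{-2\omega^2})\in\big[\tfrac1{40}\omega^{-2\alpha},\tfrac1{32}\big].
$$
The last $r$ entries of the first column form the vector $b\eta/(2\sqrt r)$. By Lemma 5.1, the expected error is at least $b/80\ge\omega^{-2\alpha}/3200$ whenever $n\le8\sigma^2r\omega^{2+2\alpha}$. For $\alpha>0$, choose $\omega^{-2\alpha}=6400\varepsilon$. For $\alpha=0$, let $\omega\to\infty$.

The eigenvalue gap is $\sqrt{1/16+b^2}$. The first eigenvector is $e_1\cos\psi+u\sin\psi$, where $\tan2\psi=4b$. The corresponding entries of its projection matrix form the vector $\eta\sin(2\psi)/(2\sqrt r)$. Since $\sin2\psi\ge b$, the same argument applies. ∎

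### 5.2. Example 2: Independent Ripples on Many Cells

We record how divided differences act on a plane wave. With $h_j=v_j-z_j\sim N(0,2)$,
$$
D_je^{\mathrm i\xi\cdot z}=e^{\mathrm i\xi\cdot z}\psi_j,\qquad\psi_j=\mathrm i\int_0^{\xi_j}e^{\mathrm iuh_j}\,du,\qquad\mathrm E\psi_j=\mathrm i\,\vartheta(\xi_j),\tag{5.1}
$$
where $\vartheta(x)=\int_0^xe^{-u^2}du$. Note that $|\psi_j|\le|\xi_j|$. Note also that reflecting the $j$th input changes the signs of the off-diagonal entries in row and column $j$ of $C_{\rm gas}$.

**Theorem 5.3.** *If $2^{-\sqrt d/2}\le\varepsilon\le\varepsilon_0$, then $n_{\rm gas}(\varepsilon,0)\gtrsim\sigma^2d^2\varepsilon^{-2}$.*

*Proof.* The hypothesis implies $d\ge9$. Let $r=\lfloor d/3\rfloor$, and let $\ell$ be an integer with $1\le\ell\le\sqrt d$. Choose disjoint sets of coordinates $I_0,I_1,I_2$ of sizes $\ell,r,r$. The signs of the coordinates in $I_0$ divide $\mathbb R^d$ into $m=2^\ell$ cells. On cell $c$, define
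$$
f(x)=a\,\chi(x)\sin\Big(\sum_{i\in I_1}x_i+\sum_{j\in I_2}\eta^c_jx_j\Big),\qquad
\chi(x)=\min\Big(1,\sqrt d\min_{l\in I_0}|x_l|\Big),\qquad a=\frac1{2\sqrt d}.
$$
This function is 1-Lipschitz on each cell and vanishes on the cell boundaries. Hence $f\in\mathcal F_0$. A union bound gives $\mathrm E\chi^2\ge1/5$.

Consider $\sin(\xi\cdot x)$, where $\xi$ is the indicator vector of $I_1\cup I_2$. Use (5.1) and the identity $2\operatorname{Im}p\operatorname{Im}q=\operatorname{Re}(p\bar q-pq)$. For $i\in I_1$ and $j\in I_2$, the $(i,j)$ entry of its GAS matrix is a constant
$$\kappa_r\ge\tfrac12\vartheta(1)^2-\tfrac12e^{-2(2r-2)}\ge\tfrac14.$$
Changing $x_i$ or $x_j$ changes neither the cell nor $\chi$, and the cells are symmetric. For our function $f$ it follows that
$$(C_{\rm gas})_{ij}=a^2\kappa_r\,\mathrm E[\chi^2]\,\bar\eta_j\qquad(i\in I_1,\ j\in I_2).$$

Averaging the entries of $\hat C$ over $i\in I_1$ thus gives an estimate with
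$$|\hat\eta-\bar\eta|\le\frac{20\,\|\hat C-C_{\rm gas}\|}{a^2\sqrt r}.$$
By Lemma 5.1, there is an absolute $c_1\in(0,1]$ such that $\mathrm E\|\hat C-C_{\rm gas}\|\ge c_12^{-\ell/2}$ whenever $n\le2\sigma^22^\ell rd$.

Take the largest integer $\ell$ with $c_12^{-\ell/2}>\varepsilon$. The hypothesis on $\varepsilon$ ensures $1\le\ell\le\sqrt d$, and $2^\ell\ge c_1^2/(2\varepsilon^2)$. ∎

### 5.3. Example 3: A Smooth Random Field

The functions in Example 2 have large curvature in one direction. We now superpose many waves, so that the curvature is spread over all directions. The frequencies have mean zero, which keeps the Hessian bounded. They are also skewed, and the divided differences detect the skewness.

**Theorem 5.4.** *Let $0\le\alpha\le1$ and $\varepsilon\le\varepsilon_0$. For all $d$ larger than a number depending only on $\sigma$,*
$$n_{\rm gas}(\varepsilon,\alpha)\gtrsim\sigma^2d^{3/2},\qquad n^{\rm non}_{\rm gas}(\varepsilon,\alpha)\gtrsim\sigma^2d^2 .$$

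*Proof.* Let $\xi$ have independent coordinates, equal to $-1$ with probability $2/3$ and to $2$ with probability $1/3$. Denote its law by $\pi$. Then $\mathrm E\xi_j=0$, whereas
$$\mu:=\mathrm E\,\vartheta(\xi_j)=\tfrac13\big(\vartheta(2)-2\vartheta(1)\big)\ne0.$$
Let $\gamma=(\gamma_\xi,\gamma'_\xi)_\xi$ be a standard Gaussian vector, and define
$$
g(x)=\sum_\xi\sqrt{\pi(\xi)}\,\big(\gamma_\xi\cos(\xi\cdot x)+\gamma'_\xi\sin(\xi\cdot x)\big).
$$
For each $x$, the value $g(x)$ is the inner product of $\gamma$ with a unit vector.

*Step 1: smoothness.* Call $x$ *good* if $|g|+|\nabla g|+\|\nabla^2g\|\le C_0\sqrt d$ on the closed unit ball around $x$, and *bad* otherwise.

The coordinates of $\xi$ are independent, bounded and centered, so $\|\xi\cdot w\|_6\lesssim|w|$ for all $w$. For $q=0,1,2$, consider the Gaussian process $\partial_u^qg(y)$, indexed by $|y-x|\le1$ and $|u|=1$. Its variances are $\lesssim1$, and its increments have $L^2$ norm $\lesssim|y-y'|+|u-u'|$. By the Sudakov–Fernique inequality, its expected supremum is $\lesssim\sqrt d$. Gaussian concentration then gives, for a suitable absolute $C_0$,
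$$\mathrm P(x\text{ is bad})\le e^{-d}\quad\text{for every fixed }x.\tag{5.2}$$

We use the regularization theorem of Lasry and Lions [11]. It implies that a bounded 1-Lipschitz function on a Hilbert space is uniformly within $1/4$ of a 1-Lipschitz function whose gradient is Lipschitz with an absolute constant. Apply it to the distance from the good set, capped at one. Compose the result with a smooth function into $[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$.

The resulting cutoff $\chi$ equals one at good points and vanishes at distance more than $3/4$ from them. Therefore $\nabla(\chi g)$ has both supremum norm and Lipschitz constant $\lesssim\sqrt d$. With $a=c_2/\sqrt d$ and a small absolute $c_2>0$, the function $a\chi g$ belongs to every $\mathcal F_\alpha$.

*Step 2: the matrix.* Fix $i\ne j$. By (5.1),
$$\mathrm E_\gamma\,C_{\rm gas}(g)_{ij}=\mathrm E\operatorname{Re}(\psi_i\bar\psi_j)=\mu^2 .$$
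Let $\hat\pi(x)=\mathrm E\,e^{\mathrm i\xi_1x}$. Take one of $D_ig,D_jg$ at $(z,v)$ and one at $(z',v')$. By (5.1), their covariance over $\gamma$ has modulus at most
$$4\prod_{l\ne i,j}|\hat\pi(z_l-z_l')|.$$
The Gaussian fourth moment formula therefore gives
$$\operatorname{Var}_\gamma C_{\rm gas}(g)_{ij}\le32\big(\mathrm E|\hat\pi(z_1-z_1')|^2\big)^{d-2},$$
and the expectation on the right is a constant smaller than one.

By (5.2), $D_i(\chi g)=D_ig$ except on an event of probability at most $2e^{-d}$. Moreover $|D_i(\chi g)|\lesssim\sqrt d$, and, given $(z,v)$, the variable $D_ig$ is centered Gaussian with variance at most $4$. The Cauchy–Schwarz inequality now yields, for an absolute $c_3>0$,
$$\mathrm E_\gamma\big|C_{\rm gas}(\chi g)_{ij}-\mu^2\big|\lesssim e^{-c_3d}.\tag{5.3}$$

Choose disjoint sets of coordinates $I_1,I_2$ of size $r=\lfloor d/2\rfloor$. Let $\eta$ be uniform on $\{-1,1\}^{I_2}$ and independent of $\gamma$. Let $S_\eta$ multiply the coordinates in $I_2$ by these signs, and put
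$$f(x)=a\,(\chi g)(S_\eta x),\qquad\tilde f(x)=a\,g(S_\eta x).$$

Suppose a method has expected error at most $\varepsilon_0$ on $\mathcal F_\alpha$. For $j\in I_2$, define $\hat\eta_j$ by clipping $(a^2\mu^2r)^{-1}\sum_{i\in I_1}\hat C_{ij}$ to $[-1,1]$. When the method is run on $f$, the bound (5.3) gives
$$\mathrm E|\hat\eta-\eta|\lesssim(\varepsilon_0+o(1))\sqrt r.\tag{5.4}$$

*Step 3: the information.* Now run the method on $\tilde f$, and put $K=na^2/\sigma^2$. Condition on $\eta$. After $t$ evaluations the posterior law of $\gamma$ is Gaussian, with some mean $m_t$ and covariance $\Sigma_t\preceq I$. This remains true for adaptive designs.

Write the next function value as $a\,\gamma\cdot w$, where $|w|=1$. Its posterior variance $V$ is at most $a^2$. The increment of the martingale $m_t$ has conditional second moment $a^2|\Sigma_tw|^2/(\sigma^2+V)\le a^2/\sigma^2$. The information gained about $\gamma$ is $\frac12\log(1+V/\sigma^2)$. Hence
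$$\mathrm E|m_t|^2\le K,\qquad\mathcal I(\gamma;\Pi\mid\eta)\le K/2.\tag{5.5}$$

The next observation has law $N(a\,m_t\cdot w,\ \sigma^2+V)$. Its relative entropy with respect to $N(0,\sigma^2)$ is at most $a^2(1+|m_t|^2)/(2\sigma^2)$. Comparing with the experiment in which the function is zero, we obtain
$$\mathcal I(\eta;\Pi)\le K(1+K)/2.\tag{5.6}$$
For a nonadaptive method the points are independent of $\gamma$, so $\mathrm E\tilde f(x_t)^2=a^2$. Convexity of relative entropy then gives
$$\mathcal I(\eta;\Pi)\le K/2.\tag{5.7}$$

*Step 4: conclusion.* Suppose that $K\le\sqrt r/2$, or that the method is nonadaptive and $K\le r/2$. For large $d$, (5.6) or (5.7) gives $\mathcal I(\eta;\Pi)\le r/4$. By Lemma 5.1(a), the run on $\tilde f$ satisfies
$$\mathrm E|\hat\eta-\eta|\ge\sqrt r/40.\tag{5.8}$$

Couple the runs on $f$ and $\tilde f$ through the same random numbers and noise. They agree unless $S_\eta x_t$ is bad for some point $x_t$ of the run on $\tilde f$. Let $p$ be the probability of this event.

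In the nonadaptive case, $p\le ne^{-d}$ by (5.2). In the adaptive case, the event would have probability at most $ne^{-d}$ if badness were defined by an independent copy of $\gamma$. The data processing inequality and (5.5) therefore give
$$p\,(d-\log n)\le K/2+\log2.$$
Since $n\lesssim\sigma^2d^2$, in both cases $p\to0$ as $d\to\infty$.

The two expected errors differ by at most $2p\sqrt r$. Thus (5.4) contradicts (5.8) when $\varepsilon_0$ is small. It follows that $K>\sqrt r/2$ for every successful method, and $K>r/2$ for every successful nonadaptive method. Since $n=\sigma^2Kd/c_2^2$, the theorem follows. ∎

## 6. Conclusions

For Gaussian inputs, neither matrix is uniformly more robust to noise. Among Lipschitz functions the advantage suggested in [23] is real: the GAS matrix can be estimated at a nearly parametric rate, while the AS matrix cannot be estimated uniformly at all. Once the gradient is Hölder continuous with a fixed constant, the AS matrix needs only order $d$ evaluations at fixed accuracy. The GAS matrix then needs $d^{3/2}$, up to logarithms, and it needs $d^2$ without adaptation.

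The logarithmic gaps in our bounds remain open, as does the optimal dependence on $\varepsilon$ for the GAS matrix when $\alpha>0$. Our methods assume that $\sigma$ and $\alpha$ are known, and the proofs use the Gaussian input distribution. The results are worst-case bounds. We have not tested the estimators numerically, and the powers of $1/\varepsilon$ in the two-round method are too large for it to be practical in its present form.

## References

[1] R. Adamczak, A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann, *Sharp bounds on the rate of convergence of the empirical covariance matrix*, C. R. Math. Acad. Sci. Paris, 349 (2011), pp. 195–200.

[2] L. P. Barnes, Y. Han, and A. Özgür, *Lower bounds for learning distributions under communication constraints via Fisher information*, J. Mach. Learn. Res., 21 (2020).

[3] P. J. Bickel and Y. Ritov, *Estimating integrated squared density derivatives: sharp best order of convergence estimates*, Sankhyā Ser. A, 50 (1988), pp. 381–393.

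[4] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, *Communication lower bounds for statistical estimation problems via a distributed data processing inequality*, STOC, 2016.

[5] P. G. Constantine, E. Dow, and Q. Wang, *Active subspace methods in theory and practice: applications to kriging surfaces*, SIAM J. Sci. Comput., 36 (2014), pp. A1500–A1524.

[6] P. G. Constantine and D. F. Gleich, *Computing active subspaces with Monte Carlo*, arXiv:1408.0545.

[7] A. De, E. Mossel, and J. Neeman, *Robust testing of low-dimensional functions*, arXiv:2004.11642.

[8] I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos, and N. Zarifis, *Agnostically learning multi-index models with queries*, arXiv:2312.16616.

[9] A. Eftekhari, M. B. Wakin, P. Li, and P. G. Constantine, *Randomized learning of the second-moment matrix of a smooth function*, arXiv:1612.06339.

[10] M. B. Giles, *Multilevel Monte Carlo path simulation*, Oper. Res., 56 (2008), pp. 607–617.

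[11] J.-M. Lasry and P.-L. Lions, *A remark on regularization in Hilbert spaces*, Israel J. Math., 55 (1986), pp. 257–266.

[12] S. Liu and A. B. Owen, *Pre-integration via active subspaces*, arXiv:2202.02682.

[13] Y. Nesterov and V. Spokoiny, *Random gradient-free minimization of convex functions*, Found. Comput. Math., 17 (2017), pp. 527–566.

[14] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, in Probability and Analysis, Lecture Notes in Math. 1206, Springer, 1986.

[15] T. M. Russi, *Uncertainty Quantification with Experimental Data and Complex System Models*, Ph.D. thesis, University of California, Berkeley, 2010.

[16] O. Shamir, *On the complexity of bandit and derivative-free stochastic convex optimization*, COLT, 2013.

[17] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, *Gaussian process optimization in the bandit setting: no regret and experimental design*, ICML, 2010.

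[18] S. Trivedi, J. Wang, S. Kpotufe, and G. Shakhnarovich, *A consistent estimator of the expected gradient outerproduct*, UAI, 2014.

[19] J. A. Tropp, *An introduction to matrix concentration inequalities*, Found. Trends Mach. Learn., 8 (2015), pp. 1–230.

[20] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[21] N. Wycoff, M. Binois, and S. M. Wild, *Sequential learning of active subspaces*, arXiv:1907.11572.

[22] G. Yuan, M. Xu, S. Kpotufe, and D. Hsu, *Efficient estimation of the central mean subspace via smoothed gradient outer products*, arXiv:2312.15469.

[23] R. Yue and G. Ökten, *The global active subspace method*, arXiv:2304.14142.

[24] R. Yue and G. Ökten, *Global activity scores*, arXiv:2505.00711.
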